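\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Lipschitz continuity of the optimal value function]{A one-variable approach to the Lipschitz continuity of the optimal value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ochoa and Vera de Serio used viscosity solutions to obtain the local Lipschitz continuity of the optimal value function of a problem whose objective is only directionally differentiable in the parameter. We give a short proof of their theorem, based on the intermediate value theorem and the countability of strict local minima. It needs no reflexivity or smoothness of the parameter space, and it avoids a lemma of the original proof that turns out to be false as stated. We also give short proofs of their Lipschitz criterion for viscosity subsolutions and of their almost everywhere formula for the gradient.
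\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a nonempty subset of a real Banach space $\mathfrak X$, and let $U$ be a nonempty open subset of a real Banach space $\mathcal Y$. A continuous function $f:X\times U\to\mathbb R$ and a mapping $\Phi:U\to 2^X$ determine the family of problems
\begin{equation}\label{problem}
(P_u):\quad \inf_{x\in\Phi(u)}f(x,u),\qquad u\in U.
\end{equation}
Write $v(u)$ for the optimal value of $(P_u)$, $S(u)$ for its set of minimizers, and $f_x$ for $f(x,\cdot)$.

The main regularity theorem of Ochoa and Vera de Serio \cite[Theorem 4.5]{OV} states that $v$ is locally Lipschitz if the directional derivatives $D_df_x(u)$ are lower semicontinuous in $x$ and are bounded below at optimal points, locally in $u$. An inf-compactness property and a Slater-like condition are also assumed, and $\mathcal Y$ is required to be reflexive and to carry a smooth substitute for the distance. We prove this theorem for every Banach space $\mathcal Y$, with an explicit constant (Theorem \ref{main}).

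Results of this kind go back to Danskin \cite{D}; see \cite{BS} for a systematic account. Closest in spirit to our argument are the envelope theorems of Milgrom and Segal \cite{MS}. They obtain absolute continuity of $v$ from a two-sided bound on the derivatives of all the functions $f_x$, optimal or not. Oyama and Takenawa \cite{OT} show that $v$ can fail to be differentiable even if every $f_x$ is differentiable and the minimizer is unique. For recent work by subdifferential calculus, see \cite{BY} and \cite{MY}.

The proof in \cite{OV} has two parts. Lemma 4.3 there asserts that $v$ is a viscosity solution of
\begin{equation}\label{pde}
-\langle\nabla w(u),d\rangle+\inf_{x\in S(u)}D_df_x(u)=0
\end{equation}
for each unit vector $d$. Theorem 3.1 there shows that subsolutions are locally Lipschitz, using a barrier, the Radon--Nikodym property and Stegall's variational principle. The first part does not hold under the stated hypotheses (Example \ref{ex1}), so the proof below also closes a gap.

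We work on a segment with direction $d$ and use no differential equation. As in every envelope theorem, $f_x$ touches $v$ from above at $u$ when $x\in S(u)$. What is needed is therefore an \emph{upper} bound for $D_df_x(u)$, while the hypothesis is a \emph{lower} bound. Reversing $d$ turns one into the other, except where $f_x$ has a convex corner. A single function has only countably many corners on the segment, and lower semicontinuity in $x$ lets us detect all the relevant corners with countably many functions. The mean value inequality, which tolerates a countable exceptional set, then finishes the proof. The one-variable facts are classical. Our contribution is the reduction to them.

Section 2 fixes the notation and proves the two one-variable facts. Section 3 proves the main theorem, and nothing after it is needed for that purpose. Section 4 gives a separate short proof of the criterion for subsolutions. Section 5 treats the gradient formula in finite dimensions and contains two examples.

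\section{Notation and preliminaries}

\subsection{Basic notation and definitions}

The closed ball with center $a$ and radius $r$ is $B(a,r)$. For $d\in\mathcal Y$, and for a function $\varphi$ of one real variable, put
\[
D_df_x(u):=\lim_{s\downarrow0}\frac{f_x(u+sd)-f_x(u)}{s},\qquad
D^+\varphi(t):=\limsup_{s\downarrow0}\frac{\varphi(t+s)-\varphi(t)}{s}.
\]
The mapping $\Phi$ is \emph{closed} if its graph is closed in $U\times\mathfrak X$.

\begin{defn}[Inf-compactness property]
The function $f$ has the inf-compactness property if each $u\in U$ admits a number $\alpha$ and a compact set $C\subset\mathfrak X$ such that
\begin{equation}\label{infc}
\emptyset\ne\{x\in\Phi(u'):f(x,u')\le\alpha\}\subset C
\quad\text{for all $u'$ near $u$.}
\end{equation}
\end{defn}

\subsection{Functions of one real variable}

Both lemmas are classical; see \cite[Chapters VI and IX]{S}. The proof of the second is usually credited to Zygmund.

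\begin{lemma}\label{count}
A real function on an open interval has at most countably many strict local minimizers.
\end{lemma}

\begin{proof}
Each of them is the unique minimizer of the function on some interval with rational endpoints, and is therefore determined by that interval.
\end{proof}

\begin{lemma}[Mean value inequality]\label{mvi}
Let $\varphi:[0,\ell]\to\mathbb R$ be continuous and let $E\subset(0,\ell)$ be countable. If $D^+\varphi\le L$ on $(0,\ell)\setminus E$, then $\varphi(\ell)-\varphi(0)\le L\ell$.
\end{lemma}

\begin{proof}
Otherwise there is $L'>L$ such that $\psi(t):=\varphi(t)-L't$ satisfies $\psi(0)<\psi(\ell)$. Choose $c\in(\psi(0),\psi(\ell))$ outside the countable set $\psi(E)$, and let $t$ be the largest point with $\psi(t)=c$. Then $t\in(0,\ell)\setminus E$ and $\psi>c$ on $(t,\ell]$. Hence $D^+\varphi(t)\ge L'>L$, a contradiction.
\end{proof}

\section{Lipschitz continuity of the optimal value function}

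The hypotheses below are those of \cite[Theorem 4.5]{OV}, without the two that concern $\mathcal Y$.

\medskip
\noindent\textbf{Assumptions on the function $f$:}

(A1) $f$ is continuous and has the inf-compactness property.

(A2) $D_df_x(u)$ exists for all $u\in U$, all $x\in\Phi(u)$ and all unit $d\in\mathcal Y$.

(A3) For all $u\in U$ and all unit $d$, if $x_k\to x$ in $\Phi(u)$, then
\[
D_df_x(u)\le\limsup_{k\to\infty}D_df_{x_k}(u).
\]

(A4) Each point of $U$ has a neighborhood $\mathcal N$ and a constant $C_0>0$ with
\begin{equation}\label{bound}
\inf_{x\in S(u)}D_df_x(u)>-C_0\quad\text{for all $u\in\mathcal N$ and all unit $d$.}
\end{equation}

\medskip
\noindent\textbf{Assumption on the feasible set mapping $\Phi$:}

(B) Either $\Phi(u)$ is a fixed nonempty closed set, or
\[
\Phi(u)=\{x\in X:G(x,u)\in K\},
\]
where $G$ is a continuous map from $X\times U$ to a topological vector space, $K$ is closed, and $G(x,u)\in\operatorname{int}K$ whenever $x\in S(u)$.

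\medskip
As in \cite[Section 4]{OV}, the mapping $\Phi$ in (B) is understood to be closed, which is automatic if $X$ is closed. This is used only in Remark \ref{cont}, where it would serve equally well to take $C\subset X$ in \eqref{infc}.

\begin{remark}[Feasibility near an optimal pair]
If the feasible set is fixed, we replace $X$ by that set, which changes neither $v$ nor $S$. Let $x\in S(u)$. In both cases of (B) we then have $x'\in\Phi(u')$ for all $(x',u')\in X\times U$ near $(x,u)$. Taking $x'=x$ gives
\begin{equation}\label{touch}
v(u')-v(u)\le f_x(u')-f_x(u)\quad\text{for all $u'$ near $u$.}
\end{equation}
Taking $u'=u$ and using (A2) and (A3) gives, for unit $d$ and $c\in\mathbb R$,
\begin{equation}\label{open}
D_df_x(u)>c\quad\Longrightarrow\quad D_df_q(u)>c\ \text{ for all $q\in X$ near $x$.}
\end{equation}
\end{remark}

\begin{remark}[Existence of minimizers and continuity of $v$]\label{cont}
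We recall the standard argument. The set in \eqref{infc} is nonempty and closed in $C$, hence compact. So $\emptyset\ne S(u')\subset C$ for all $u'$ near $u$. In particular $v$ is finite, and it is upper semicontinuous by \eqref{touch}. If $u_k\to u$ and $x_k\in S(u_k)$, then every subsequence has a further subsequence along which $x_k$ tends to some $x\in\Phi(u)$. Along it, $v(u_k)=f(x_k,u_k)\to f(x,u)\ge v(u)$. Thus $v$ is continuous.
\end{remark}

\begin{theorem}\label{main}
Assume \textup{(A1)--(A4)} and \textup{(B)}. Then $v$ is locally Lipschitz in $U$. More precisely, $v$ is $C_0$-Lipschitz on every convex set $\mathcal N\subset U$ for which \eqref{bound} holds.
\end{theorem}

\begin{proof}
Let $u_t=a+td$, $0\le t\le\ell$, be a segment in $\mathcal N$, with $\|d\|=1$. The segment is compact, so finitely many of the compact sets $C$ cover $\bigcup_tS(u_t)$. This union therefore has a countable dense subset $Q$. Let $E$ be the set of points of $(0,\ell)$ that are strict local minimizers of at least one of the functions
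\[
h_q(t):=f(q,u_t)-C_0t,\qquad q\in Q.
\]
By Lemma \ref{count}, $E$ is countable.

Let $t\in(0,\ell)\setminus E$ and $x\in S(u_t)$. We claim that $D_df_x(u_t)\le C_0$. If not, then in view of \eqref{bound} we have both
\[
D_df_x(u_t)>C_0\qquad\text{and}\qquad D_{-d}f_x(u_t)>-C_0.
\]
By \eqref{open}, the same two inequalities hold with some $q\in Q$ in place of $x$. They say that $h_q$ has a positive directional derivative at $t$ in each of the directions $1$ and $-1$. So $t$ is a strict local minimizer of $h_q$, contrary to $t\notin E$.

By the claim and \eqref{touch}, the continuous function $\varphi(t):=v(u_t)$ satisfies $D^+\varphi\le C_0$ on $(0,\ell)\setminus E$. Lemma \ref{mvi} gives $v(u_\ell)-v(u_0)\le C_0\ell$. Exchanging the endpoints completes the proof.
\end{proof}

\begin{remark}
The case $\mathcal N=U=\mathcal Y$ is the global statement \cite[Remark 4.7]{OV}, without the hypothesis that $f$ is bounded.
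\end{remark}

\section{Lipschitz continuity of viscosity subsolutions}

Lemma \ref{mvi} also leads quickly to \cite[Theorems 3.1 and 3.2]{OV}. These are instances of the known principle that a bound on Fr\'echet supergradients implies a Lipschitz bound; see \cite[Section 3.2]{M}. The ingredients of this section are standard.

For $w\in C(U)$, let $\mathcal J^+w(u)$ be the set of all $p\in\mathcal Y^*$ such that
\[
w(u+y)\le w(u)+\langle p,y\rangle+o(\|y\|)\quad\text{as }y\to0.
\]
The function $w$ is a \emph{viscosity subsolution} of \eqref{pde} if, at each $u\in U$, the left side of \eqref{pde} is nonpositive when $\nabla w(u)$ is replaced by any $p\in\mathcal J^+w(u)$. We keep the following hypothesis of \cite{OV}, but not reflexivity.

\medskip
\noindent\textbf{Assumption on the Banach space $\mathcal Y$:}

(H2) There are constants $0<\lambda\le\Lambda$ and a function $M$ on $\mathcal Y\times\mathcal Y$ with
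\[
\lambda\|y_1-y_2\|\le M(y_1,y_2)\le\Lambda\|y_1-y_2\|.
\]
For $y_1\ne y_2$, it is Fr\'echet differentiable in each variable separately, with $\|\nabla_{y_1}M\|\ge\lambda$ and $\|\nabla_{y_2}M\|\le\Lambda$.

\medskip
The next lemma and its iterative proof are a version of the variational principle of Borwein and Preiss \cite{BP}.

\begin{lemma}\label{bp}
Assume \textup{(H2)}. Let $\phi$ be bounded and continuous on $B=B(a,r)$, and let $\varepsilon>0$. There are $z\in B$ and a Fr\'echet differentiable $g:\mathcal Y\to\mathbb R$ such that $z$ maximizes $\phi-g$ over $B$,
\[
\phi(z)\ge\sup_B\phi-\varepsilon\qquad\text{and}\qquad\|\nabla g(z)\|\le4\Lambda^2r\varepsilon.
\]
\end{lemma}

\begin{proof}
The function $\rho(y):=M(0,y)^2$ is Fr\'echet differentiable everywhere, with $\rho(0)=0$, $\rho(y)\ge\lambda^2\|y\|^2$ and $\|\nabla\rho(y)\|\le2\Lambda^2\|y\|$. Starting from $\phi_1:=\phi$, choose $z_n\in B$ and define $\phi_{n+1}$ so that
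\[
\phi_n(z_n)\ge\sup_B\phi_n-\varepsilon8^{-n},\qquad
\phi_{n+1}:=\phi_n-\varepsilon2^{-n}\rho(\cdot-z_n).
\]
Since $\phi_{n+1}(z_n)=\phi_n(z_n)$, we have
\[
-\varepsilon8^{-n-1}\le\phi_{n+1}(z_{n+1})-\phi_n(z_n)
\le\varepsilon8^{-n}-\varepsilon2^{-n}\rho(z_{n+1}-z_n).
\]
Hence $\rho(z_{n+1}-z_n)\le2\cdot4^{-n}$, and $z_n$ converges to some $z\in B$. The series $g:=\varepsilon\sum_{n\ge1}2^{-n}\rho(\cdot-z_n)$ and its termwise derivative converge uniformly on bounded sets. So $g$ is differentiable and $\|\nabla g(z)\|\le4\Lambda^2r\varepsilon$. As $\phi_n\to\phi-g$ uniformly on $B$, we get $(\phi-g)(z)=\lim\phi_n(z_n)=\sup_B(\phi-g)$. Summing the left inequalities shows that this limit is at least $\sup_B\phi-\varepsilon$. Since $g\ge0$, so is $\phi(z)$.
\end{proof}

\begin{theorem}
Assume \textup{(H2)}, and suppose that the left side of \eqref{bound} is defined and that \eqref{bound} holds with $\mathcal N=U$. If $w\in C(U)$ is a viscosity subsolution of \eqref{pde} for every unit $d$, then $w$ is $(C_0\Lambda/\lambda)$-Lipschitz on every convex subset of $U$.
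\end{theorem}

\begin{proof}
Every $p\in\mathcal J^+w(u)$ satisfies $-\langle p,d\rangle<C_0$ for all unit $d$, so $\|p\|\le C_0$. Fix $L>C_0/\lambda$, a point $a\in U$, and a ball $B=B(a,r)\subset U$ on which $w$ is bounded. Put $m:=M(\cdot,a)$ and
\[
\phi:=w-w(a)-Lm-\kappa m^2,
\]
with $\kappa>0$ so large that $\phi\le0$ on $\partial B$.

Suppose that $\sup_B\phi>0$, and apply Lemma \ref{bp}. For small $\varepsilon$ we have $\phi(z)>0$, so $z\ne a$ and $z\notin\partial B$. Therefore
\[
p:=(L+2\kappa m(z))\nabla m(z)+\nabla g(z)\in\mathcal J^+w(z).
\]
But $\|p\|\ge L\lambda-4\Lambda^2r\varepsilon>C_0$ for small $\varepsilon$, a contradiction.

Thus $\phi\le0$ on $B$, which gives $w(a+sd)-w(a)\le L\Lambda s+\kappa\Lambda^2s^2$ for unit $d$ and $0<s\le r$. Since $a$ is arbitrary, Lemma \ref{mvi} applies with the constant $L\Lambda$ on every segment in $U$. Now let $L\downarrow C_0/\lambda$.
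\end{proof}

\section{The case of finite dimensional spaces}

\subsection{Differentiability properties of $v$}

In \cite{OV}, Corollary 4.6 is deduced from Lemma 4.3. The argument of Section 3 recovers it without that lemma.

\begin{corollary}
Assume \textup{(A1)--(A4)} and \textup{(B)}, and let $\dim\mathcal Y<\infty$. Then $v$ is differentiable almost everywhere. For each unit $d$ and almost every $u\in U$,
\[
\nabla v(u)\cdot d=D_df_x(u)\quad\text{for all }x\in S(u).
\]
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{main} and Rademacher's theorem. Since $U$ is $\sigma$-compact, $\bigcup_{u\in U}S(u)$ has a countable dense subset $Q$. For $q\in Q$ and rational $c$, let $Z_{q,c}$ be the set of $u\in U$ at which $D_{\pm d}f_q(u)$ exist and
\[
D_df_q(u)>c,\qquad D_{-d}f_q(u)>-c.
\]
This set is Borel because $f_q$ is continuous. By Lemma \ref{count}, applied to $t\mapsto f_q(a+td)-ct$, it meets each line parallel to $d$ in a countable set. By Fubini's theorem it is null.

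Let $u$ be a point of differentiability of $v$ outside all the sets $Z_{q,c}$, and let $x\in S(u)$. By \eqref{open}, no rational $c$ satisfies $-D_{-d}f_x(u)<c<D_df_x(u)$. Together with \eqref{touch}, this gives
\[
\nabla v(u)\cdot d\le D_df_x(u)\le-D_{-d}f_x(u)\le\nabla v(u)\cdot d.\qedhere
\]
\end{proof}

\subsection{Two examples}

The first example is in the spirit of those in \cite{OT}.

\begin{example}[$v$ need not be a subsolution]\label{ex1}
Let $X=\Phi(u)=[0,1]$, $U=(-1,1)$, and
\[
f(x,u)=-\frac{2xu^2}{x^2+u^2},\qquad f(0,0)=0.
\]
Then $-|u|\le f(x,u)\le0$, with equality on the left at $x=|u|$. So $f$ is continuous and $v(u)=-|u|$. Each $f_x$ is smooth, with
\[
f_x'(0)=0,\qquad f_x'(u)=-\frac{4x^3u}{(x^2+u^2)^2}\quad(u\ne0).
\]
For each fixed $u$ this derivative is continuous in $x$, and its absolute value is at most $2$. Hence (A1)--(A4) and (B) hold. However, $p=-1$ belongs to $\mathcal J^+v(0)$, and for $d=1$,
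\[
-pd+\inf_{x\in S(0)}D_df_x(0)=1>0.
\]
So $v$ is not a subsolution of \eqref{pde}, contrary to \cite[Lemma 4.3]{OV}. The proof given there expands $f_{x_k}$ with a remainder $o(s_k)$ while $x_k$ varies. This needs a uniformity in $x$ that (A3) does not provide.
\end{example}

\begin{example}[(A3) cannot be omitted]
Let $\gamma(u)=u^2\sin(u^{-2})$, with $\gamma(0)=0$. This function is differentiable everywhere but is not Lipschitz near $0$. Take $X=\Phi(u)=[-1,1]$, $U=(-1,1)$, and
\[
f(x,u)=\max\{\gamma(u),\gamma(x)\}+|u-x|.
\]
Then $S(u)=\{u\}$ and $v=\gamma$. At $x=u$ we have $D_df_x(u)=\max\{\gamma'(u)d,0\}+1\ge1$ for $d=\pm1$. Thus (A1), (A2), (A4) and (B) hold, and $v$ is not locally Lipschitz. Here the optimal function $f_x$ has a convex corner at every value of the parameter, which is what (A3) rules out in the proof of Theorem \ref{main}.
\end{example}

\begin{thebibliography}{99}

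\bibitem{BY} K. Bai and J. J. Ye, \emph{Directional subdifferential of the value function}, arXiv:2211.12597 (2022).

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{BP} J. M. Borwein and D. Preiss, \emph{A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions}, Trans. Amer. Math. Soc. \textbf{303} (1987), 517--527.

\bibitem{D} J. M. Danskin, \emph{The theory of max-min, with applications}, SIAM J. Appl. Math. \textbf{14} (1966), 641--664.

\bibitem{MY} W. Mao and J. J. Ye, \emph{Directional subdifferentials of the value function in Asplund spaces}, arXiv:2608.20241 (2026).

\bibitem{MS} P. Milgrom and I. Segal, \emph{Envelope theorems for arbitrary choice sets}, Econometrica \textbf{70} (2002), 583--601.

\bibitem{M} B. S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I: Basic Theory}, Springer, Berlin, 2006.

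\bibitem{OV} P. Ochoa and V. N. Vera de Serio, \emph{A viscosity solution approach to regularity properties of the optimal value function}, arXiv:2012.03401 (2020). All references and comments concern the arXiv version.

\bibitem{OT} D. Oyama and T. Takenawa, \emph{On the (non-)differentiability of the optimal value function when the optimal solution is unique}, J. Math. Econom. \textbf{76} (2018), 21--32.

\bibitem{S} S. Saks, \emph{Theory of the Integral}, 2nd ed., Monografie Matematyczne 7, Warsaw--Lw\'ow, 1937.

\end{thebibliography}

\end{document}
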